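# A Quasi-Polynomial Algorithm for Completely Unimodal Quadratic Functions of Polynomial Spread

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximization of Completely Unimodal Pseudo-Boolean Functions (CUPBFs) given explicitly as quadratic polynomials. Suppose the magnitudes of the quadratic coefficients fall into any number of well-separated clusters, each spanning a polynomial ratio. We show that the maximum can then be found in deterministic quasi-polynomial time, and in polynomial time if every variable occurs in $O(\log n)$ terms. The All Profitable Switches Algorithm needs exponentially many steps on some functions with such coefficients. For $m$ arbitrary quadratic coefficients we obtain expected time $2^{O(m^{1/3}\log^2 n)}$, up to a factor polynomial in the input length.

## 1 Introduction

A pseudo-boolean function is *completely unimodal* if it has exactly one local maximum on each face of $\{0,1\}^n$ (Hammer, Simeone, Liebling & De Werra 1988, Williamson Hoke 1988). Such functions abstract linear programming over cubes and strategy improvement in games. Björklund, Sandberg & Vorobyov (2002) compared five algorithms for maximizing them, prompted by the conjecture that the problem is polynomial. They pointed out the lack of a canonical implicit representation, and worked with complete tables of values.

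All five algorithms treat the function as a black box. The best published bound in that model is $e^{\sqrt{(2+o(1))n}}$ expected queries (Hansen & Zwick 2026), improving on $e^{2\sqrt n}$ (Gärtner 2002). An algorithm that sees only the improving directions needs $n^{\Omega(\log n)}$ queries (Baligács, Disser & Mosis 2026). It is therefore natural to ask what can be gained by reading a description of the function.

The usual description is a polynomial, and the basic case is the quadratic one (Boros & Hammer 2002). For unrestricted quadratics, finding even a local maximum is PLS-complete (Schäffer & Yannakakis 1991). The work closest to ours is that of Kaznatcheev & Vazquez Alferez (2024), who call quadratic CUPBFs *directed valued constraint problems*. They give polynomial bounds when the optimal values of the variables can be determined one after another by dominance. This covers quadratic CUPBFs with a triangle-free graph of interactions.

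Our algorithm allows any graph, any signs, and any linear terms. Its running time depends on one numerical parameter. Let

$$f(x)=\sum_i c_ix_i+\sum_{i<j}c_{ij}x_ix_j,\qquad n\ge2,$$

have integer coefficients of at most $L$ bits. We call the nonzero $c_{ij}=c_{ji}$ *couplings*. Let $m\ge1$ bound their number, and let $\Delta\ge1$ bound the number of couplings at any one variable.

**Definition 1.1** *Sort the absolute values of the couplings. Cut the list wherever a value exceeds the preceding one by a factor greater than $K=400n^4$, and call the pieces* clusters. *The* spread $\kappa$ *of $f$ is the largest ratio of two values in one cluster, or 1 if there are no couplings.*

**Theorem 1.2** *A quadratic CUPBF of spread $\kappa$ can be maximized deterministically in time*

$$\mathrm{poly}(n,L)\cdot\kappa\cdot\min\left\{2^{\Delta},\ (2\Delta)^{O(\log(2\Delta\kappa))}\right\}.$$

*For $\kappa=n^{O(1)}$ this is $n^{O(\log n)}\mathrm{poly}(L)$. It is polynomial if, in addition, $\Delta=O(\log n)$.*

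Small spread does not mean small coefficients, because the number of clusters is unrestricted. Couplings $\pm B^p$ with $B>K$ and arbitrary priorities $p$ have spread 1. A lexicographic combination of any number of quadratics with polynomially bounded integer coefficients has polynomial spread.

These functions can be hard for switching algorithms. The All Profitable Switches Algorithm (APSA) was one of the two best performers in the experiments of Björklund et al. (2002). It takes at most $n$ steps on the tractable class of Kaznatcheev & Vazquez Alferez (2024). In Section 6 we show that it can need $2^{(n-1)/7}$ steps on a quadratic CUPBF of spread 1.

We briefly explain the algorithm. Ordinary scaling fails because a large improvement may lie behind many almost neutral switches. We show that the region reached by such switches is described by a 2-CNF formula, which can be built one variable at a time (Sections 3 and 5). Finding a way out of the region is a weighted independent set problem. Complete unimodality, applied to faces that may lie outside the region, allows this problem to be solved with little branching (Section 4).

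We fall short of a quasi-polynomial bound for all quadratic CUPBFs. For example, the couplings $1,2,4,\dots,2^n$ form one cluster of exponential spread. For arbitrary spread we prove only the weaker bound of Section 5.3. It improves on the published black-box bound when $m\le n^{3/2-\delta}$ for a fixed $\delta>0$. The table summarizes our upper bounds, omitting factors polynomial in $L$.

| Quadratic CUPBFs | Time |
|---|---|
| Polynomial spread and $\Delta=O(\log n)$ | $n^{O(1)}$, deterministic |
| Polynomial spread | $n^{O(\log n)}$, deterministic |
| Arbitrary spread | $2^{O(m^{1/3}\log^2n)}$, expected |

## 2 Basics on Level Sets

We write $x^i$ for the vertex $x$ with coordinate $i$ switched, and $[u,v]$ for the smallest face containing $u$ and $v$. An *$ij$-square* is a face with free coordinates $i$ and $j$. Two coordinates *cross* in a set $S$ if all four pairs of their values occur in $S$.

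**Definition 2.1** *A* CUPBF *is an injective function $\{0,1\}^n\to\mathbb R$ with exactly one local maximum on each face.*

It suffices that neighbors have different values. Replacing an integer-valued $f$ by $2^nf+\sum_i2^{i-1}x_i$ then makes it injective, and changes neither the profitable switches nor the spread.

**Theorem 2.2 (Hammer et al. (1988), Williamson Hoke (1988))** *For an injective function, each of the following is equivalent to complete unimodality:*

- *every square has exactly one local maximum;*
- *every square has exactly one local minimum;*
- *no two vertices have the same set of improving directions.* □

The next lemma lists known properties of lopsided, or ample, sets (Lawrence 1983, Chalopin, Chepoi, Moran & Warmuth 2022). We include a proof for the case we need.

**Lemma 2.3** *Let $f$ be a CUPBF, $F$ a face, and $Q=\{p\in F: f(p)\ge t\}$.*

1. *Any two vertices of $Q$ are joined by a shortest path of the cube that lies in $Q$.*
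2. *If $u_z=v_z$ and $u,v,u^z,v^z\in Q$, then some shortest path from $u$ to $v$ has $p,p^z\in Q$ for all its vertices $p$.*
3. *If $i$ and $j$ cross in $Q$, then $Q$ contains an $ij$-square.*

**Proof.** (1) Suppose $f(u)<f(v)$. Then $u$ is not the maximum of $[u,v]$, so it has a better neighbor there. Move to that neighbor and use induction on the distance.

(2) By (1), it is enough to show that $h(p)=\min\{f(p),f(p^z)\}$ is a CUPBF of the coordinates other than $z$. Consider a local maximum of $h$ on a face $G$, and let $p$ be the worse end of the corresponding edge.

Suppose $p$ had an improving direction $i$ that is free in $G$. Then $p$ would be a local minimum of its $iz$-square, hence the minimum of that square, and so $h(p^i)>h(p)$. Thus $z$ is the only improving direction of $p$ in $G\times\{0,1\}$. By Theorem 2.2 there is only one such vertex.

(3) By (1), the set $Q$ contains an edge in direction $i$ for each value of coordinate $j$. Join these two edges using (2) with $z=i$. Some step of the path switches $j$, and it gives the square. □

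We also use standard facts about the solution set $S$ of a 2-CNF formula. Satisfiability under additional unit clauses is decidable in polynomial time. The coordinatewise majority of three members of $S$ belongs to $S$. Consequently, literals that are pairwise satisfiable in $S$ are jointly satisfiable in $S$.

## 3 Plateaus

Throughout Sections 3–5, $f$ is a quadratic CUPBF. Call $\varepsilon>0$ *clear* if no $|c_{ij}|$ lies strictly between $\varepsilon/n^2$ and $100n^2\varepsilon$. Fix a clear $\varepsilon$ and put

$$\rho=3n^2\varepsilon .$$

A pair $i,j$ is *heavy* if $|c_{ij}|\ge100n^2\varepsilon$, in which case $|c_{ij}|>33\rho$. We then call $i$ and $j$ *partners*.

Fix a vertex $x$. Obtain $g$ from $f$ by deleting the quadratic terms that are not heavy and adding a constant so that $g(x)=0$. The deleted coefficients have total magnitude at most $\varepsilon$. Hence, for all vertices $p,q$,

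$$\big|(f(p)-f(q))-(g(p)-g(q))\big|\le\varepsilon. \tag{1}$$

So Lemma 2.3 holds for $g$ with a loss of $\varepsilon\le\rho$: if the given vertices have $g\ge t$, then the vertices produced have $g\ge t-\varepsilon$. To see this, apply the lemma at the smallest $f$-value of the given vertices.

**Definition 3.1** *Take a face $F\ni x$ with free coordinates $A$, and one clause for each heavy pair in $A$, forbidding one pair of values. Let $M$ be the set of vertices of $F$ that satisfy all the clauses. These data form a* plateau *if*

1. *no coordinate in $A$ is constant on $M$, and each heavy pair in $A$ takes all three permitted pairs of values in $M$;*
2. *$g\ge-|A|\varepsilon$ on $M$;*
3. *$g\le 3n|A|\varepsilon$ on $F$.*

In particular, $g\ge-\rho$ on $M$ and $g\le\rho$ on $F$. The single vertex $F=M=\{x\}$ is a plateau.

**Lemma 3.2** *If $p\in F$ and $g(p)\ge-8\rho$, then $p\in M$.*

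**Proof.** Otherwise $p$ violates the clause of some heavy pair $i,j$, and the other three pairs of values occur in $M$. By Lemma 2.3(3), some $ij$-square in $F$ has all its $g$-values in $[-9\rho,\rho]$. The alternating sum of these four values is $\pm c_{ij}$. Thus $|c_{ij}|\le20\rho$, a contradiction. □

## 4 Finding Exits from a Plateau

Fix a plateau, a coordinate $z\notin A$, and $\beta\in\{3\rho,6\rho\}$. The function

$$\gamma(y)=g(y^z)-g(y)$$

is affine on $F$ and depends only on the partners of $z$. A *$\beta$-exit* is a vertex $y\in M$ with $\gamma(y)\ge-\beta$. We show how to find one in a set $S=M\cap G$, where $G$ is a face.

### 4.1 Conflicts and Bridges

Give each partner $a\in A$ of $z$ the weight $w_a=|c_{az}|$. Its *good* value is the one that makes $\gamma$ larger, and the other value is *bad*. Let $V$ be the set of partners that are not constant on $S$, and let $W$ be their total weight.

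Two members of $V$ *conflict* if no vertex of $S$ makes both good. The good members of $V$ at any vertex of $S$ form an independent set of the conflict graph. Conversely, all members of an independent set can be made good at once, since pairwise satisfiable literals are jointly satisfiable. Maximizing $\gamma$ on $S$ is thus a maximum weight independent set problem.

Let $a$ and $b$ conflict. A *bridge* for them is a pair $u,v\in S$ such that, within $S\cap[u,v]$, the vertex $u$ is the only one with $a$ good and $v$ is the only one with $b$ good.

A bridge can be found in polynomial time. Start with any $u\in S$ having $a$ good and any $v\in S$ having $b$ good. While the definition fails, replace $u$ or $v$ by a vertex witnessing the failure. Each replacement reduces their distance.

A *control* is a member of $V$ that crosses both $a$ and $b$ in $S$. The following lemma is the key step. It allows the controls to take any values, including values that violate the clauses.

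**Lemma 4.1** *The ends $u,v$ of a bridge agree on all controls. Assign arbitrary values to the controls, the same in $u$ and $v$, and call the resulting vertices $u',v'$. Put $\mu=\min\{\gamma(u'),\gamma(v')\}$ and $\theta=\min\{w_a,w_b\}$. Then*

$$\mu\notin[-\beta,\ \theta-\beta).$$

**Proof.** Let $D$ be the set of coordinates where $u$ and $v$ differ. Every $y\in S$ with $a$ good agrees with $u$ on $D$. Otherwise the majority of $u,v,y$ would be a second vertex of $S\cap[u,v]$ with $a$ good. Likewise, every $y\in S$ with $b$ good agrees with $v$ on $D$.

A control takes both values among the vertices with $a$ good, and both values among those with $b$ good. Hence it lies outside $D$ and crosses every member of $D$. Heavy pairs do not cross in $M$, so $g$ has no term joining a control to $D$. Write $p\mapsto p'$ for the reassignment of the controls. There is therefore a constant $\delta$ such that

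$$g(p')=g(p)+\delta\qquad\text{for all }p\in[u,v].$$

Suppose $\mu\ge-\beta$, and let $\nu=\min\{\mu,0\}$, so that $\nu\ge-6\rho$. The vertices $u',v'$ and their neighbors in direction $z$ all have $g\ge\delta-\rho+\nu$. By Lemma 2.3(2), some shortest path from $u'$ to $v'$ satisfies

$$g(p'),\ g((p')^z)\ \ge\ \delta-2\rho+\nu$$

at each of its vertices $p'$. This has two consequences. First, $g(p)\ge-8\rho$, so $p\in S$ by Lemma 3.2. Second, $\gamma(p')\ge\nu-3\rho$, because $g(p')\le\delta+\rho$.

Since $u,v$ is a bridge, the first step of the path makes $a$ bad and the last step makes $b$ good. Therefore

$$\gamma(u')\ge w_a+\nu-3\rho,\qquad \gamma(v')\ge w_b+\nu-3\rho,$$

and so $\mu\ge\theta+\nu-3\rho$. As $\theta>3\rho$, we get $\mu>\nu$, which forces $\nu=0$. Thus $\mu\ge\theta-3\rho\ge\theta-\beta$. □

### 4.2 The Branching Algorithm

Consider the linear program that maximizes $\sum_{a\in V} w_a\xi_a$ subject to $0\le\xi_a\le1$, and $\xi_a+\xi_b\le1$ for all conflicts.

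**Theorem 4.2 (Nemhauser & Trotter (1975))** *This program has an optimal solution with all entries in $\{0,\frac12,1\}$, computable in polynomial time. For any such solution, some maximum weight independent set contains every $a$ with $\xi_a=1$.* □

Say that an assignment $y_a=t$, with $a\in V$, is *strong* if the members of $V$ that are constant on $S\cap\{y_a=t\}$ have total weight at least $W/12$. Branching on strong assignments follows the idea of the clique versus independent set protocol of Yannakakis (1991). In Algorithm 1, the set $V$, the weight $W$, and the conflicts are recomputed in each call.

**Algorithm 1:**

FIND-EXIT($S,z,\beta$)

(1) **if** $S=\emptyset$ **then return** FAILURE

(2) **if** $V=\emptyset$ **then** take any $u\in S$ and **go to** (8)

(3) **if** the linear program has value greater than $W/2$ **then** take $a$ with $\xi_a=1$ in a half-integral optimum, and **return** FIND-EXIT($S\cap\{a\text{ good}\},z,\beta$)

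(4) **if** some $y_a=t$ is strong **then** recurse on $S\cap\{y_a=t\}$ and on $S\cap\{y_a\ne t\}$; **return** an exit if either call finds one, and FAILURE otherwise

(5) sort $V$ by increasing weight, and let $V_0$ be the shortest prefix of weight at least $5W/12$

(6) choose conflicting $a,b\in V\setminus V_0$

(7) compute a bridge $u,v$ for $a,b$

(8) **if** $\gamma(u)\ge-\beta$ **then return** $u$ **else return** FAILURE

**Theorem 4.3** *Algorithm 1 returns a $\beta$-exit in $S$ whenever one exists. If the weights in the initial set $V$ differ by a factor of at most $\kappa$, it runs in time*

$$\mathrm{poly}(n,L)\cdot\min\{2^\Delta,(2\Delta)^{O(\log(2\Delta\kappa))}\}.$$

**Proof.** In line (2), the function $\gamma$ is constant on $S$. In line (3), a value above $W/2$ forces some entry to equal 1, and Theorem 4.2 shows that the maximum of $\gamma$ is preserved. Line (4) is exhaustive.

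Suppose line (5) is reached. Then every independent set has weight at most $W/2$. Since no assignment is strong, each weight is less than $W/12$. For the same reason, the members of $V$ that do not cross a given $a\in V$, including $a$ itself, weigh less than $W/6$ in total.

It follows that $V_0$ weighs less than $W/2$. Its complement is therefore not independent, and line (6) can be executed. Moreover:

- the members of $V$ that are not controls weigh less than $W/3$;
- the controls in $V_0$ weigh more than $5W/12-W/3=W/12$;
- each control in $V_0$ has weight at most $\theta=\min\{w_a,w_b\}$.

Assume that $S$ contains a $\beta$-exit $y$ but $\gamma(u)<-\beta$. We derive a contradiction with Lemma 4.1.

The number $\mu$ in that lemma equals a constant plus the weight of the controls set to good. With all controls bad, $\mu\le\gamma(u)<-\beta$. With all controls good, the good members of $V$ weigh more than $2W/3$ in both $u'$ and $v'$. In $y$ they weigh at most $W/2$. So in this case $\mu>\gamma(y)\ge-\beta$.

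Start with all controls bad. Make the controls outside $V_0$ good one by one, stopping just before $\mu$ would reach $-\beta$. Either all of them get used, or $\mu$ is left within $W/12$ of $-\beta$. In both cases, making the controls in $V_0$ good one by one eventually brings $\mu$ to at least $-\beta$. The first time this happens, $\mu<\theta-\beta$. This contradicts Lemma 4.1.

It remains to bound the running time. Every recursive call removes a member of $V$, so the depth is at most $\Delta$. The first branch in line (4) multiplies $W$ by at most $11/12$. Initially $W$ is at most $\Delta\kappa$ times the smallest weight. Thus a path in the recursion tree takes that branch at most $h=1+\log_{12/11}(\Delta\kappa)$ times. The number of leaves is at most

$$\sum_{j\le h}\binom{\Delta}{j}\le\min\{2^\Delta,(\Delta+1)^h\},$$

and each call does polynomial work. □

## 5 Algorithms for Completely Unimodal Quadratic Optimization

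### 5.1 Growing a Plateau

Let $E$ be a face containing both $x$ and the global maximum $x^*$. Algorithm 2 enlarges a plateau inside $E$ until it finds an improvement or can go no further.

For a partner $a\in A$ of $z$, let $M_a$ be the set of $y\in M$ such that $a$ is bad in $y$ and $y^a\in M$. The last condition says that every clause containing $a$ is satisfied by its other literal. Hence $M_a$ is the intersection of $M$ with a face.

**Algorithm 2:**

IMPROVE($x,E,\varepsilon$)

(1) start with the plateau $F=M=\{x\}$

(2) **foreach** free coordinate $z$ of $E$ that is not in $A$

(3) &emsp; $y:=$ FIND-EXIT($M,z,3\rho$); on FAILURE proceed to the next $z$

(4) &emsp; **foreach** partner $a\in A$ of $z$: **if** FIND-EXIT($M_a,z,6\rho$) finds $p$ **then return** $(p^a)^z$

(5) &emsp; **if** $\gamma(y)>3n\varepsilon$ **then return** $y^z$

(6) &emsp; **if** $\gamma(y)\ge-\varepsilon$ **then** add, for each partner $a\in A$ of $z$, the clause "coordinate $z$ equals $x_z$ or coordinate $a$ equals $y_a$"; add $z$ to $A$; restart the loop (2)

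(7) **return** the plateau

**Theorem 5.1** *After $O(n^3)$ calls to Algorithm 1, Algorithm 2 returns either a vertex of $E$ with value at least $f(x)+\varepsilon$, or a plateau with $x^*\in M$. In the second case, $f(x^*)-f(x)\le4n^2\varepsilon$.*

**Proof.** The loop is restarted at most $n$ times, which gives the number of calls. A vertex returned in line (4) has $g>-\rho-6\rho+33\rho$. A vertex returned in line (5) has $g>2n\varepsilon$. By (1), either one improves $f$ by at least $\varepsilon$.

*Claim. If line (5) is reached, then every $p\in F$ with $g(p^z)\ge-4\rho$ satisfies $\gamma(p)=\gamma(y)$.*

Otherwise $p$ and $y$ differ on some partner $a\in A$ of $z$. Take $p^z$, $y^z$, and two vertices of $M$ with different values of $a$. These four vertices have $g\ge-4\rho$ and show all pairs of values on $a,z$. By Lemma 2.3(3), the face $F\cup F^z$ contains an $az$-square with $g\ge-5\rho$. The edge of this square that lies in $F$ is contained in $M$, by Lemma 3.2. Its bad end belongs to $M_a$ and has $\gamma\ge-6\rho$. Line (4) would therefore have returned. This proves the claim.

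Next we check that line (6) produces a plateau. The new set $M$ consists of the old one and of the vertices $p^z$, where $p\in M$ agrees with $y$ on all partners of $z$. Condition 1 of Definition 3.1 is witnessed by the old set $M$ and by $y^z$. Condition 2 holds because $\gamma(p)=\gamma(y)\ge-\varepsilon$ for these $p$. For condition 3, take any $p\in F$. By the claim, either $g(p^z)<-4\rho$, or

$$g(p^z)=g(p)+\gamma(y)\le g(p)+3n\varepsilon .$$

Finally, suppose line (7) is reached. Consider a profitable switch within $E$ from a vertex $p\in M$. By (1), it leads to a vertex with $g\ge-2\rho$. If that vertex lies in $F$, it lies in $M$ by Lemma 3.2.

Otherwise the switch is in a direction $z\notin A$, and $\gamma(p)\ge-\varepsilon$. Then line (3) found some $y$ for this $z$ in the last pass. By the claim, $\gamma(y)=\gamma(p)\ge-\varepsilon$. So line (5) or (6) would have applied, a contradiction.

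Thus no profitable switch within $E$ leaves $M$. Local search in $E$ from $x$ ends at $x^*$, so $x^*\in M$. By (1), $f(x^*)-f(x)\le\rho+\varepsilon\le4n^2\varepsilon$. □

### 5.2 Scaling

**Proof of Theorem 1.2.** Start with any vertex $x$ and with $E=\{0,1\}^n$. Let $\varepsilon$ run through the clear powers of two in decreasing order, beginning with the least power that is at least $n^22^L$. For this first value no pair is heavy.

For each $\varepsilon$ perform one *phase*. Call Algorithm 2 repeatedly, replacing $x$ by each vertex returned. When a plateau is returned, store it, set $E:=F$, and end the phase.

Stop after the first phase with $4n^2\varepsilon<1$. Since $f$ is integer-valued, Theorem 5.1 gives $x=x^*$. All $\varepsilon\le1/(100n^2)$ are clear, so there are $O(L+\log n)$ phases.

*Consecutive phases.* Let $\varepsilon'>\varepsilon$ be consecutive clear powers of two. Call a pair *new* if it is heavy for $\varepsilon$ but not for $\varepsilon'$. If there are no new pairs, then $\varepsilon'=2\varepsilon$.

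Otherwise all new pairs belong to one cluster. Indeed, suppose two consecutive magnitudes $s<t$ of new pairs satisfied $t>Ks$. Then the interval $[n^2s,\ t/(100n^2)]$ would contain a clear power of two strictly between $\varepsilon$ and $\varepsilon'$.

Also, neither $2\varepsilon$ nor $\varepsilon'/2$ is clear. So the smallest new magnitude is below $200n^2\varepsilon$, and the largest is above $\varepsilon'/(2n^2)$. Hence

$$\varepsilon'/\varepsilon\le K\kappa .$$

By Theorem 5.1, the phase for $\varepsilon$ makes at most $4n^2K\kappa$ improvements. The first phase makes at most one, since the whole range of $f$ is then at most $\varepsilon$.

*The cost of finding an exit.* To apply Theorem 4.3, we must fix the partners of $z$ that are not new. Let $x'$, $g'$, $\rho'$ and $M'$ belong to the plateau stored in the previous phase. Its face is the current $E$.

Let $y$ be any $\beta$-exit in direction $z$ in the current phase. Both $y$ and $y^z$ have $g\ge-7\rho$. We have $f(x)\ge f(x')$ and $\rho'\ge2\rho$. Two applications of (1) therefore show that both vertices have

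$$g'\ \ge\ -7\rho-\varepsilon-\varepsilon'\ \ge\ -8\rho' .$$

By Lemma 3.2, both lie in $M'$. Hence, in each stored clause containing $z$, the other literal is true at $y$.

We may thus impose these literals before each call to Algorithm 1 without losing any exit. This fixes every partner of $z$ that was already a partner in the previous phase. The remaining weights belong to one cluster, and Theorem 4.3 gives the stated running time. □

### 5.3 Further Bounds for Arbitrary Spread

Gaps between the couplings can be created by passing a few variables to a black-box algorithm. We use the product construction of Szabó & Welzl (2001).

**Theorem 5.2** *Suppose CUPBFs of dimension at most $d$ can be maximized from evaluations in expected time $T(d)$. Then, for every integer $k\ge1$, any quadratic CUPBF can be maximized in expected time*

$$T(\lfloor m/k\rfloor)\,n^{O(k\log n)}\,\mathrm{poly}(L).$$

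*In particular, expected time $2^{O(m^{1/3}\log^2n)}\mathrm{poly}(L)$ suffices.*

**Proof.** Classify the couplings by $\lfloor\log_K|c_{ij}|\rfloor$ modulo $k$. Some class has at most $m/k$ members. Choose one variable from each of them, and call the chosen set $O$.

Fixing $O$ in any way leaves a quadratic CUPBF with no coupling in that class. Its spread is at most $K^k$. By Theorem 1.2, its maximum value can be computed in time $n^{O(k\log n)}\mathrm{poly}(L)$.

This maximum value is an injective function of the assignment to $O$. Any local maximum of this function on a face yields a local maximum of $f$ on the corresponding face of the whole cube. So the function is a CUPBF, and the assumed algorithm applies to it.

For the last statement, take $k=\lceil m^{1/3}\rceil$ and $T(d)=2^{O(\sqrt d)}$ (Gärtner 2002). □

## 6 APSA-Exponential Instances

The *preferred value* of a variable at a vertex is the value that maximizes $f$ when the other variables are held fixed. One step of the APSA sets all variables to their preferred values simultaneously.

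Schurr & Szabó (2005) proved that this takes exponential time on abstract cubes. We implement their idea with quadratic terms: two variables oscillate during one run and then trigger a second run.**Theorem 6.1** *For every $d\ge1$ there is a quadratic CUPBF with $n=7d+1$ variables, spread 1, and coefficients of $O(n\log n)$ bits, on which the APSA makes at least $2^d$ steps from a suitable vertex.*

**Proof.** We build a list of quadratics, called *levels*, that are compared lexicographically. We maintain a starting vertex $s$ and a *clock* variable $p$. In the run from $s$, continued indefinitely, the clock equals 1 exactly at times $0,2,\dots,T$.

For $d=0$, take the single level $-p$, start with $p=1$, and put $T=0$.

Given the construction on variables $y$, add the variables $u,v,z_1,z_2,z_3,q,r$. The new levels, most significant first, are:

1. $z_1(2u+2v-3)$;
2. $z_2(2z_1-1)$;
3. $z_3(2z_2-1)$;
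4. $(z_2-z_3)\sum_i(2s_i-1)y_i$;
5. the old levels, in their old order;
6. $2uv+(2p-1)(u-v)$;
7. $q\big(2(p+v-u+z_1-z_2)-1\big)$;
8. $r(2q-1)$.

Each preference is decided by the first level that the switch changes. The preferred values are

$$z_1\leftarrow u\wedge v,\qquad z_2\leftarrow z_1,\qquad z_3\leftarrow z_2,$$

$$u\leftarrow z_1\vee v\vee p,\qquad v\leftarrow z_1\vee u\vee\neg p,\qquad r\leftarrow q .$$

The variable $q$ prefers 1 exactly when $p+v-u+z_1-z_2\ge1$. The old variables prefer $s$ if $z_2>z_3$, prefer the complement of $s$ if $z_2<z_3$, and otherwise keep their old preferences.

*Complete unimodality.* A square can have two local maxima only if the preference of each of its two variables depends there on the other. Among old variables, two local maxima are excluded by induction. The only other candidates are the pairs $(u,v)$, $(u,z_1)$ and $(v,z_1)$.

Now $u$ depends on $v$ only if $p=0$, while $v$ depends on $u$ only if $p=1$. Also, $z_1$ depends on $u$ only if $v=1$, and then $u$ prefers 1 regardless of $z_1$. The pair $(v,z_1)$ is symmetric. So every square has one local maximum.

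*The run.* Start with $y=s$, $v=r=1$, and all other new variables 0. Up to time $T+2$, the pair $(u,v)$ equals $(0,1)$ at even times and $(1,0)$ at odd times. At time $T+2$ the clock misses its tick, so $(u,v)=(1,1)$ from time $T+3$ on.

The variables $z_1,z_2,z_3$ then become 1 at times $T+4$, $T+5$ and $T+6$. Hence $y=s$ at time $T+6$, and the old run repeats.

It follows that $p+v-u+z_1-z_2\ge1$ exactly at the even times from 0 to $2T+6$. So $r$ is a clock, with last tick at time $2T+8$. After $d$ extensions we have $T=8(2^d-1)\ge2^d$.

*The coefficients.* Append each variable as a further level, which makes the lexicographic order injective. Combine the $O(n)$ levels using successive powers of $1000n^4$. A switch changes any level by an integer of magnitude at most $7n$, so the preferences are preserved. The appended levels keep the values distinct, and Theorem 2.2 shows that the result is a CUPBF.

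Each pair of variables is coupled in at most one level. Within a level all couplings have the same magnitude, either 1 or 2. Couplings from different levels thus differ by a factor of at least $500n^4>K$, and the spread is 1. □

## References

Baligács, J., Disser, Y. & Mosis, N. (2026), Finding the sink of an acyclic unique sink orientation takes superpolynomial time, arXiv:2612.37748.

Björklund, H., Sandberg, S. & Vorobyov, S. (2002), An experimental study of algorithms for completely unimodal optimization, Technical Report 2002-030, Department of Information Technology, Uppsala University.

Boros, E. & Hammer, P. L. (2002), 'Pseudo-boolean optimization', *Discrete Applied Mathematics* **123**, 155–225.

Chalopin, J., Chepoi, V., Moran, S. & Warmuth, M. K. (2022), 'Unlabeled sample compression schemes and corner peelings for ample and maximum classes', *Journal of Computer and System Sciences* **127**, 1–28.

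Gärtner, B. (2002), 'The Random-Facet simplex algorithm on combinatorial cubes', *Random Structures & Algorithms* **20**(3), 353–381.

Hammer, P. L., Simeone, B., Liebling, T. M. & De Werra, D. (1988), 'From linear separability to unimodality: a hierarchy of pseudo-boolean functions', *SIAM Journal on Discrete Mathematics* **1**(2), 174–184.

Hansen, T. D. & Zwick, U. (2026), An improved randomized algorithm for finding sinks of acyclic unique sink orientations of the binary hypercube, arXiv:2610.22546.

Kaznatcheev, A. & Vazquez Alferez, S. (2024), When is local search both effective and efficient?, arXiv:2410.02634.

Lawrence, J. (1983), 'Lopsided sets and orthant-intersection by convex sets', *Pacific Journal of Mathematics* **104**, 155–173.

Nemhauser, G. L. & Trotter, L. E. (1975), 'Vertex packings: structural properties and algorithms', *Mathematical Programming* **8**, 232–248.

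Schäffer, A. A. & Yannakakis, M. (1991), 'Simple local search problems that are hard to solve', *SIAM Journal on Computing* **20**, 56–87.

Schurr, I. & Szabó, T. (2005), Jumping doesn't help in abstract cubes, *in* 'IPCO 2005', pp. 225–235.

Szabó, T. & Welzl, E. (2001), Unique sink orientations of cubes, *in* '42nd IEEE FOCS', pp. 547–555.

Williamson Hoke, K. (1988), 'Completely unimodal numberings of a simple polytope', *Discrete Applied Mathematics* **20**, 69–81.

Yannakakis, M. (1991), 'Expressing combinatorial optimization problems by linear programs', *Journal of Computer and System Sciences* **43**, 441–466.
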